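# Online Learning via Crossover: The Value of a Population in the Spiked Tensor Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare genetic algorithms with restarted gradient descent on a standard nonconvex learning problem: finding a hidden direction in $\mathbb R^d$ from a stream of Gaussian spiked tensors of even order $k\ge4$. All $N$ members of a population are evaluated on the same input. A genetic algorithm using only pairwise comparisons and averaging crossover learns from $O((d^k/N+d^{k/2})\log^2d)$ inputs. A congregation of gradient descents of any polynomial size needs $d^{k-1}$ inputs, up to logarithms.

Our main result is that, for $N\le d^{k/2+2/(k+2)}$, the genetic algorithm is optimal up to a factor $d^{o(1)}$ among all algorithms making $N$ cost evaluations per input, even with exact arithmetic and unlimited computation. In particular, the number of evaluations required jumps by a power of $d$ when the number of inputs falls polynomially below $d^{k/2}$, the conjectured computational threshold. No complexity assumption is used.

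## 1 Introduction

An online learner that keeps a population of estimates can evaluate all of them on each input. It is natural to ask how much data this saves, and which operations on the population produce the saving.

Blackmore, Williamson, Mareels and Sethares [7] introduced congregational gradient descent (CGD) as a fair opponent for genetic algorithms (GAs). It runs $N$ gradient descents on a common stream and periodically restarts all but the best. They showed, in a small stepsize limit, that two members use at most twice the optimal amount of computation. They also argued that the essential ingredients of evolutionary search are a population and the removal of the unfit, and they left crossover out.

This paper carries out the comparison in a model where the best possible performance can also be determined. The average cost is $J(a)=-\langle\theta,a\rangle^k$ on the unit sphere, and each input reveals it through a fresh Gaussian random polynomial. The difficulty is that $J$ is nearly flat at a random starting point. In this model, enlarging a congregation to any polynomial size saves at most logarithmic factors in data. With crossover the saving is proportional to $N$, up to $N=d^{k/2}$. There it stops, for every algorithm, over a polynomially long range of $N$.

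### 1.1 Relationship to Existing Work

The model is tensor PCA, introduced by Montanari and Richard [19]. It is the Gaussian prototype of single-index learning with information exponent $k$. Online gradient descent needs about $d^{k-1}$ inputs [4], whereas order $d$ suffice with unlimited computation.

Spectral methods [19, 12] and smoothing [1, 9] reach $d^{k/2}$. The closest algorithmic work is that of Biroli, Cammarota and Ricci-Tersenghi [6], who average gradients over a cloud of replicas and study the effect of its size heuristically. Our upper bound uses the smoothing mechanism of these papers. Its operators are also known: intermediate recombination [5], and mirrored sampling with pairwise selection [2].

The belief that efficient algorithms need $d^{k/2}$ inputs rests on results such as the low-degree [16] and statistical query [10] bounds. Dudeja and Hsu [11] prove unconditional lower bounds on the product of sample size, number of passes and memory. We restrict neither passes nor memory.

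When every evaluation has independent noise, results on nonlinear bandits show that about $d^k$ evaluations are needed [13, 21]. Members of a population share their noise, and can cancel it by taking differences, so those results do not apply. Simchowitz, El Alaoui and Recht [22] treat adaptive queries to a fixed spiked matrix. We borrow their idea of truncating the likelihood ratio.

Advantages of crossover have been proved for various discrete problems [3, 15]. Recently Brandenberger, Doron-Arad and Mossel [8] have studied population size in an abstract query model, and Whitelam [23] has compared mutation and selection with gradient descent on locally quadratic costs.

### 1.2 What this Paper Shows

All results concern the Gaussian model of Section 2, with $k\ge4$ even and fixed.

- With fewer than $d^{k-1}/\operatorname{polylog}d$ inputs, CGD fails for every polynomial $N$ and every selection rule. So does every such population of first-order methods in which each member has one parent and each line of descent is copied only polylogarithmically often (Theorem 4.2).
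- A GA with $O(\log d)$ generations succeeds with $O((d^k/N+d^{k/2})\log^2d)$ inputs (Theorem 5.1).
- Every black-box algorithm needs order $d^k/\log d$ evaluations. If it has at most $d^{k/2-\eta}$ inputs, for any fixed $\eta>0$, it needs $d^{k+2/(k+2)-o(1)}$ evaluations (Theorem 6.1).

The last statement is the main contribution. In its range an algorithm can gather a growing amount of information about $\theta$, and one must show that no adaptive strategy can make use of it. We do this through a closed inequality for the moment matrix of the posterior.

## 2 Notation and Gaussian Filtering Theory

The norm $|\cdot|$ is Euclidean, for vectors and tensors, and $\|\cdot\|$ is the operator norm. The positive constants $c,C$ may depend on $k$ and other fixed parameters, but never on $d$ or $N$. Throughout, $d$ is sufficiently large.

**Assumptions:**

**A1** *The inputs are $X_t=\theta^{\otimes k}+G_t$, where $k\ge4$ is even and the entries of the tensors $G_t$ are independent standard Gaussians.*

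**A2** *The instantaneous cost is $\phi(a,X)=-\langle X,a^{\otimes k}\rangle$.*

**A3** *The target is random: $\theta\sim\mathcal N(0,I/d)$, independently of the noise.*

**Definition 2.1** A *black-box algorithm with $n$ inputs and $Q$ evaluations* adaptively chooses $Q$ pairs $(a,t)\in\mathbb R^d\times\{1,\dots,n\}$ and receives each $\phi(a,X_t)$ exactly. It then outputs a unit vector $\hat a$. It may be randomised, and it may revisit inputs.

A population of size $N$ corresponds to $Q=nN$.

Let $h_i(x)$ be the Hermite tensor of order $i$, that is, the $i$th Wick power of $x\in\mathbb R^d$. Let $\mathrm{Tr}^l$ contract $l$ pairs of indices, and let $F\otimes_rZ$ contract $r$ indices of $F$ with $r$ indices of $Z$. We use the following standard facts [14]. For symmetric tensors $B$ and $F$, of orders $k$ and $j$,

$$\langle B,x^{\otimes k}\rangle=\sum_l\binom{k}{2l}(2l-1)!!\,\langle \mathrm{Tr}^lB,h_{k-2l}(x)\rangle, \tag{2.1}$$

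$$\langle F,h_j\rangle\,h_i=\sum_r r!\binom ir\binom jr\,\mathrm{Sym}\big(F\otimes_{j-r}h_{i+j-2r}\big). \tag{2.2}$$

For standard Gaussian $x$, different orders are orthogonal and $E\langle F,h_j\rangle^2=j!\,|F|^2$. For a unit tensor $v$ of order $i\ge1$,

$$\Pr\{\langle v,h_i(x)\rangle^2>Cr^i\}\le e^{-r}\qquad(r\ge1). \tag{2.3}$$

**Lemma 2.2** *Under $P$, suppose one observes standard Gaussian noise, in discrete or continuous time, plus a signal depending on $\theta$ and on past observations. Suppose the total squared signal is always at most $V$. Let $P_0$ be the law with the signal removed. Then $P(\mathcal E)\le e^{V/2}P_0(\mathcal E)^{1/2}$ for every event $\mathcal E$ concerning $\theta$ and the observations.*

**Proof** The square of $dP/dP_0$ is at most $e^V$ times the likelihood ratio for the doubled signal. Its $P_0$-expectation is therefore at most $e^V$. Apply Cauchy–Schwarz. ∎

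We also need the filtering equation [18, Theorem 8.1]. Let $dY_t=b_t\,dt+dW_t$, where $W$ is a Brownian motion independent of $x$, and $b_t$ depends on $x$ and the past of $Y$. Let $\mathcal F_t$ be the filtration of $Y$, and put $\bar b_t=E[b_t\mid\mathcal F_t]$. Suppose $b_t$ and $g(x)$ are bounded by polynomials in $|x|$. Then $d\bar W_t=dY_t-\bar b_t\,dt$ defines an $\mathcal F_t$-Brownian motion, and

$$dE[g\mid\mathcal F_t]=\big(E[g\,b_t\mid\mathcal F_t]-\bar b_t\,E[g\mid\mathcal F_t]\big)\,d\bar W_t. \tag{2.4}$$

For a random symmetric matrix write $\|Z\|_p=(E\operatorname{tr}|Z|^p)^{1/p}$.

**Theorem 2.3 (Pisier and Xu [20])** *Let $2\le p<\infty$. Let $Z_t$ be a measurable process of symmetric matrices, not necessarily adapted, with $\int_0^Q\|Z_t\|_p^p\,dt<\infty$. Then*

$$\Big\|\int_0^QE[Z_t\mid\mathcal F_t]\,d\bar W_t\Big\|_p\le C_p\Big\|\Big(\int_0^QZ_t^2\,dt\Big)^{1/2}\Big\|_p ,$$

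*where $C_p$ depends only on $p$.*

Appendix A derives this form from the discrete inequalities in [20].

## 3 The Crossover Algorithm

Like CGD, the algorithm keeps one incumbent and continually draws random points. It mixes each random point with the incumbent in two opposite ways, and the two children compete. All the winners of an epoch become parents of the next incumbent.

> *Choose the population size $N\ge2$, the mixing weight $s>0$, the epoch length $K$ and the number of epochs $T$;*
>
> $w:=$ a uniformly random unit vector;
>
> **for** each of the $T$ epochs **do**
>
> 1. **for** each of the next $K$ inputs $X$ **do**
>    - draw $\lfloor N/2\rfloor$ independent uniform unit vectors $z\perp w$;
>    - from each pair $sw+z,\ sw-z$, select the child with smaller $\phi(\cdot,X)$;
> 2. $w:=$ the average of the children selected in this epoch, normalised to unit length;
>
> **output** $w$.

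The algorithm makes $N$ evaluations per input at most, and needs to store only $O(d)$ numbers. We shall take $s$ of order $d^{-k/2}$. Each child is then practically a random point, and progress appears only in the average.

## 4 Analysis for Populations without Crossover

**Definition 4.1** A *single-parent scheme* has $N$ slots. Each holds a state which includes a unit vector $a$. On input $X_t$, each slot observes $\phi(a,X_t)$ and $\nabla\phi(a,X_t)$. It updates its state by a prescribed rule, using only that state, these observations and private randomness.

Between inputs, an arbitrary selector may overwrite any slot with a copy of another slot, or with a fresh random state drawn independently of $\theta$ and the inputs. The scheme has *depth* $L$ if no line of descent is copied more than $L$ times after its initialisation.

The update rules may include momentum, adaptive stepsizes and mutation. CGD has depth one, however many epochs it runs, since a winner moves to the first slot only once.

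**Theorem 4.2** *Assume A1 to A3, and put $r=C(L+1)\log(Nd)$ with $C$ large. If $n\le d^{k-1}/(16k\,r^{k-2})$, then with probability $1-o(1)$ every vector held by a scheme of depth $L$ during the first $n$ inputs satisfies $\langle a,\theta\rangle^2<r/d$.*

**Proof** Attach the random seeds to pairs (time, slot) in advance. A line of descent is specified by at most $L+1$ such pairs. Each specification defines a single first-order algorithm, whether or not the selector realises it.

Fix a specification. Remove the signal from the first time that $\langle a,\theta\rangle^2\ge r/d$, and remove it altogether if $|\theta|>2$. On $\{|\theta|\le2\}$ this does not affect whether that time occurs.

The value and gradient at $a$ reveal the projection of $X_t$ onto $\{\mathrm{Sym}(a^{\otimes(k-1)}\otimes v):v\in\mathbb R^d\}$. The projection of $\theta^{\otimes k}$ onto this space has squared norm at most $k\langle a,\theta\rangle^{2k-2}|\theta|^2$. Hence the total squared signal is at most $4kn(r/d)^{k-1}\le r/4$.

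Without any signal the iterates are independent of $\theta$, and they reach the threshold with probability at most $2(n+1)e^{-r/2}$. By Lemma 2.2, the probability with the signal is at most $\sqrt{2(n+1)}\,e^{-r/8}$. Sum over the at most $((n+1)N+1)^{L+1}$ specifications, and add $\Pr\{|\theta|>2\}=o(1)$. ∎

## 5 Convergence Analysis

**Theorem 5.1** *Assume A1 and A2, and fix $\varepsilon\in(0,1)$. There are constants $C_0,C_1,C_2$ such that the crossover algorithm with*

$$s=C_0d^{-k/2},\qquad T=\lceil C_1\log d\rceil,\qquad K=\lceil C_2(d^k/N+d^{k/2})\log d\rceil$$

*satisfies $\Pr\{|\langle w,\theta\rangle|\ge(1-\varepsilon)|\theta|\}\ge1-\varepsilon$, for all $N\ge2$ and all $\theta$ with $1/2\le|\theta|\le2$.*

**Proof** Condition on the incumbent $w$. Since $k$ is even, we may write $\theta/|\theta|=\gamma w+\rho e$, where $\gamma,\rho\ge0$ and $e\perp w$ is a unit vector. Put

$$\Delta(z)=\phi(sw-z,X)-\phi(sw+z,X).$$

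The selected child is $sw+\operatorname{sign}(\Delta(z))\,z$.

**Step 1.** Given the vectors $z$, the variables $\Delta(z)$ are jointly Gaussian, with

$$\operatorname{Cov}(\Delta(z),\Delta(z'))=4\sum_{j\text{ odd}}\binom kj s^{2j}\langle z,z'\rangle^{k-j},$$

$$E\Delta(z)=2|\theta|^k\sum_{j\text{ odd}}\binom kj(s\gamma)^j(\rho\langle e,z\rangle)^{k-j}.$$

Let $R$ be the correlation of $\Delta(z)$ and $\Delta(z')$, and let $\mu(z)$ be the mean of $\Delta(z)$ divided by its standard deviation. Then $R$ is a function of $\langle z,z'\rangle$, and $\mu(z)$ is a function of $\langle e,z\rangle$ with the same sign. Moreover

$$|R|\le C(|\langle z,z'\rangle|^{k-1}+s^4),$$

$$c\gamma\rho^{k-1}|\langle e,z\rangle|^{k-1}\le|\mu(z)|\le C\gamma\rho\,(|\langle e,z\rangle|^{k-1}+s^2).$$

As $\mu$ is bounded, $E[\operatorname{sign}\Delta(z)\mid z]$ is comparable to $\mu(z)$. By symmetry $E[\operatorname{sign}(\Delta(z))z]=be$, where

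$$c\gamma\rho^{k-1}d^{-k/2}\le b\le C\gamma\rho\, d^{-k/2}.$$

For large $d$ these constants do not depend on $C_0$. Choose $C_0$ so that $\beta=b/s$ satisfies

$$c\gamma\rho^{k-1}\le\beta\le\gamma\rho. \tag{5.1}$$

**Step 2.** The first normalised Hermite coefficient of $g\mapsto\operatorname{sign}(\mu+g)$ is $\sqrt{2/\pi}\,e^{-\mu^2/2}$, and the squares of all its coefficients sum to one. So the conditional covariance of two signs differs from $2R/\pi$ by at most $R^2+|R|(\mu(z)^2+\mu(z')^2)$.

Let $v\perp w$ be a unit vector. After multiplication by $|\langle v,z\rangle\langle v,z'\rangle|$, this error has expectation $O(d^{-k})$. By rotation invariance, the main term is governed by

$$E[R\,\langle v,z\rangle\langle v,z'\rangle]=\frac{E[R\,\langle z,z'\rangle]}{d-1}=O(d^{-k/2-1}).$$

Adding the diagonal terms, the average of the children selected on one input has variance at most $C(1/N+d^{-k/2})/d$ in direction $v$. The epoch average is therefore $s(w+\beta e+\xi)$, where $\xi\perp w$ and

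$$E\langle\xi,v\rangle^2\le\frac{C}{C_2\,d\log d}\qquad\text{for every unit }v. \tag{5.2}$$

**Step 3.** Initially $\gamma\ge\gamma_0:=c\varepsilon/\sqrt d$ with probability at least $1-\varepsilon/2$. Fix a small $\iota\le\varepsilon/4$. Call an epoch *good* if $|\xi|\le\iota$ and $|\langle\xi,e\rangle|\le\iota\gamma_0$.

By (5.1), $\beta(\gamma+\beta\rho)\le\rho(1-\rho^2)(1+\rho^2)\le\rho$. Hence a good epoch starting from $\gamma\ge\gamma_0$ ends with

$$\gamma'\ge(1-2\iota)\frac{\gamma+\beta\rho}{\sqrt{1+\beta^2}}\ge(1-2\iota)\Big(\gamma+\frac{\beta\rho}2\Big)\ge(1-2\iota)(1+c\rho^k)\gamma .$$

Consider separately $\gamma\le1-\varepsilon/2$, where $\rho^2\ge\varepsilon/2$, and $\gamma>1-\varepsilon/2$. For $\iota$ small in terms of $\varepsilon$, we obtain $\gamma'\ge\min\{(1+\iota)\gamma,\,1-\varepsilon\}$. Thus $C_1\log d$ good epochs suffice. By (5.2) and Markov's inequality, all $T$ epochs are good with probability at least $1-\varepsilon/2$ when $C_2$ is large. ∎

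## 6 Evaluations Required by Any Algorithm

**Theorem 6.1** *Assume A1 to A3, and fix $\varepsilon,\eta>0$. A black-box algorithm with $n$ inputs and $Q$ evaluations has $\Pr\{|\langle\hat a,\theta\rangle|\ge\varepsilon\}=o(1)$ in each of the following cases:*

*(a) $Q=o(d^k/\log d)$, with $n$ arbitrary;*

*(b) $n\le d^{k/2-\eta}$ and $Q\le d^{k+2/(k+2)-\eta}$.*

Two lemmas come first. The first limits what can be gained by cancelling the noise in a shared input. It is a quantitative version of the classical flattening bound for tensor rank [17].

**Lemma 6.2** *Let $S$ be the span of $a_1^{\otimes k},\dots,a_N^{\otimes k}$, and let $(B_z)$ be an orthonormal basis of $S$. For $0\le l\le k/2$,*

$$\sum_z|\mathrm{Tr}^lB_z|^2\le N(1+k\log d).$$

**Proof** The sum does not depend on the basis. Choose a singular basis, so that $\mathrm{Tr}^lB_z=\sigma_zZ_z$ with $\sigma_1\ge\sigma_2\ge\cdots$, and with the $Z_z$ orthonormal for those $z$ having $\sigma_z>0$. Write the entries of the symmetric tensor $B_z$ as $B_z(\alpha,\beta,\nu)$, where $\alpha,\beta\in[d]^l$ and $\nu\in[d]^{k-2l}$.

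Fix $m$ with $\sigma_m>0$. Define two matrices with rows $(z,\alpha)$, $z\le m$, and columns $(\beta,\nu)$:

$$\mathcal A=\big(B_z(\alpha,\beta,\nu)\big),\qquad\mathcal Z=\big(1_{\alpha=\beta}\,Z_z(\nu)\big).$$

Each $a_i^{\otimes k}$ contributes a matrix of rank one to $\mathcal A$, so $\mathcal A$ has rank at most $N$. Its Frobenius norm is $\sqrt m$, so its nuclear norm is at most $\sqrt{Nm}$. The rows of $\mathcal Z$ are orthonormal. Therefore

$$m\sigma_m\le\sum_{z\le m}\sigma_z=\langle\mathcal A,\mathcal Z\rangle\le\sqrt{Nm}.$$

Sum $\sigma_m^2\le N/m$ over $m\le d^k$. ∎

Fix the algorithm's random seed and put $x=\sqrt d\,\theta$. Orthonormalise the queried tensors $a^{\otimes k}$ as they arise, separately for each input. The $i$th evaluation is then equivalent to observing $\langle B_i,\theta^{\otimes k}\rangle$ plus a fresh standard Gaussian, where $B_i$ is determined by earlier answers. For a redundant query put $B_i=0$.

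For $t\in[i-1,i)$, let $f_t(x)$ be the polynomial $d^{-k/2}\langle B_i,x^{\otimes k}\rangle$ with its constant Hermite term removed. That term is known to the algorithm. By (2.1),

$$f_t(x)=\sum_{j=2,4,\dots,k}\langle F_t^j,h_j(x)\rangle,$$

where $F_t^j$ is a constant multiple of $d^{-k/2}\mathrm{Tr}^{(k-j)/2}B_i$. We may realise the answers as the increments over unit intervals of

$$dY_t=f_t(x)\,dt+dW_t,\qquad0\le t\le Q. \tag{6.1}$$

**Lemma 6.3** *Put $U=Qd^{-k}\log d$. For every sequence of answers and every tensor $Z$ of order $j$,*

$$\int_0^Q|F_t^j|^2dt\le CU,\qquad\int_0^Q\langle F_t^j,Z\rangle^2dt\le Cn\,d^{-(k+j)/2}|Z|^2. \tag{6.2}$$

**Proof** For the first bound, sum Lemma 6.2 over the inputs. For the second, write $\langle\mathrm{Tr}^lB_i,Z\rangle=\langle B_i,I^{\otimes l}\otimes Z\rangle$ with $l=(k-j)/2$. By Bessel's inequality, the squares belonging to one input sum to at most $d^l|Z|^2$. ∎

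**Proof Sketch for Theorem 6.1** Part (a) holds because the total signal is small. For part (b), we switch the signal off before its total square exceeds a level $V\ll\sqrt d$. This gives a crude bound on posterior moments of high order.

The filtering equation links moments of nearby orders. The first bound in (6.2) limits how fast low orders feed higher ones, and the second limits the reverse flow. With suitable weights, the crude bound at the top closes the system and gives much better bounds at the bottom. These show that the signal is rarely switched off and that the output is uninformative.

**Proof of Theorem 6.1** For (a), let $P$ be the joint law of $(x,Y)$ in (6.1). Let $P_0$ be the law under which $Y$ is a Brownian motion independent of $x$. By (6.2),

$$\mathrm{KL}(P_0\,\|\,P)=\tfrac12E_0\int_0^Qf_t(x)^2dt\le CU.$$

Under $P_0$, success has probability at most $1/(\varepsilon^2d)$. Since $U=o(1)$, Pinsker's inequality proves (a). We turn to (b).

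**Step 1.** Choose $\kappa\in(0,2/(k+2))$ with $U\le d^\kappa$. Choose $\iota\in(0,\eta)$ with $\kappa(k+2)+\iota(k+4)<2$, and put

$$\delta=d^{-\iota},\qquad\Lambda=d^{(\kappa+\iota)/2},\qquad V=d^{\iota+\kappa/2}\Lambda^{k/2}.$$

Then $n\le\delta d^{k/2}$, $U\le\delta\Lambda^2$ and $\Lambda\le V\le d^{1/2-c}$. Fix an integer $m>k$, independent of $d$, with $V^m\le d^{(m-k)/2}$. Define weights

$$\omega_i=\max\{\Lambda^i,\;V^md^{(i-m)/2}\},\qquad0\le i\le m+k.$$

They satisfy

$$\omega_i=\Lambda^i\ \ (i\le k),\qquad\omega_i\ge V^i\ \ (i\ge m),\qquad\Lambda\le\frac{\omega_{i+1}}{\omega_i}\le\sqrt d. \tag{6.3}$$

Form the vectors

$$\Phi(x)=\big(\omega_i^{-1/2}h_i(x)\big)_{i=0}^{m},\qquad\Psi(x)=\big(\omega_i^{-1/2}h_i(x)\big)_{i=0}^{m+k}.$$

Let $D$ be the dimension of $\Psi$. Fix a constant $p\ge2$ with $D^{1/p}\le d^{\iota/4}$.

Now modify the experiment. Let $\zeta$ be the largest integer $i\le Q$ with $\int_0^if_t(x)^2dt\le V$, and replace the drift in (6.1) by

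$$b_t=f_t(x)1_{t<\zeta}.$$

Each query is chosen before it is answered, so $b_t$ depends only on $x$ and the past of $Y$. Also $\int b_t^2dt\le V$. On $\{\zeta=Q\}$ the original and modified experiments give the same output. We work in the modified experiment from now on.

Let $\tau$ be the first time that $\int_0^t\bar b_u^2\,du=\delta$, or $Q$ if there is no such time. Put

$$M=E[\Phi\Phi^\top\mid\mathcal F_\tau],\qquad M^+=E[\Psi\Psi^\top\mid\mathcal F_\tau].$$

Write $u=(E\|M\|^p)^{1/p}$ and $u^+=(E\|M^+\|^p)^{1/p}$. Both are finite. We shall show that they are bounded independently of $d$.

**Step 2.** Let $m<i\le m+k$, and let $v$ be an $\mathcal F_\tau$-measurable unit top eigenvector of $E[h_ih_i^\top\mid\mathcal F_\tau]$. It is a function of $Y$, so it is independent of $x$ under $P_0$. By (2.3) and Lemma 2.2,

$$\Pr\{\langle v,h_i(x)\rangle^2>Cr^i\}\le e^{(V-r)/2}\qquad(r\ge1).$$

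Jensen's inequality now gives

$$E\big\|E[h_ih_i^\top\mid\mathcal F_\tau]\big\|^p\le E|\langle v,h_i(x)\rangle|^{2p}\le CV^{ip}\le C\omega_i^p.$$

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence

$$u^+\le u+C. \tag{6.4}$$

**Step 3.** Formula (2.2) defines an $\mathcal F_t$-measurable linear map $\mathcal L_t$ such that $f_t(x)\Phi(x)=\mathcal L_t\Psi(x)$ for all $x$. We claim that, on every path,

$$\int_0^Q\mathcal L_t^\top\mathcal L_t\,dt\preceq C\delta I. \tag{6.5}$$

The map $\mathcal L_t$ is a sum of boundedly many blocks. The block indexed by $(i,j,r)$ sends a tensor $Z$ of order $l=i+j-2r$ to a constant multiple of

$$(\omega_l/\omega_i)^{1/2}\,\mathrm{Sym}(F_t^j\otimes_{j-r}Z).$$

Symmetrisation does not increase norms. By Cauchy–Schwarz and the first bound in (6.2),

$$\int_0^Q|F_t^j\otimes_{j-r}Z|^2dt\le CU|Z|^2. \tag{6.6}$$

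Alternatively, the entries of the contraction are $\langle F_t^j,e_\alpha\otimes Z_\beta\rangle$. Here $e_\alpha$ runs over the $d^r$ coordinate tensors of order $r$, and $Z_\beta$ runs over the slices of $Z$ of order $j-r$. The second bound in (6.2) gives

$$\int_0^Q|F_t^j\otimes_{j-r}Z|^2dt\le C\delta\,d^{r-j/2}|Z|^2=C\delta\,d^{(i-l)/2}|Z|^2. \tag{6.7}$$

If $l\ge i$, use (6.7) and $\omega_l/\omega_i\le d^{(l-i)/2}$. If $l<i$, then $l\le i-2$ because $j$ is even, so use (6.6) and $\omega_l/\omega_i\le\Lambda^{-2}$. In both cases the block contributes at most $C\delta|Z|^2$. This proves (6.5).

We can also write $f_t=\langle q_t,\Phi\rangle$, where $q_t$ has blocks $\Lambda^{j/2}F_t^j$ for $j=2,4,\dots,k$ and is zero elsewhere. By (6.2),

$$\int_0^Q|q_t|^2dt\le CU\Lambda^k,\qquad\int_0^Qq_tq_t^\top dt\preceq\frac{C\delta\Lambda^2}{d}\,I. \tag{6.8}$$

**Step 4.** We next control the effect of the indicator $1_{t<\zeta}$. Let $\pi$ denote expectation over $(x,\zeta)$ given $\mathcal F_\tau$. Suppose that linear maps $\mathcal K_t$ satisfy $\int_0^\tau\mathcal K_t^\top\mathcal K_t\,dt\preceq\lambda I$. We claim that, for every polynomial $g(x)$,

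$$\int_0^\tau\big|\mathcal K_t\,\pi(1_{t<\zeta}\,g\Psi)\big|^2dt\le C\lambda\log^2d\;\|M^+\|\,\pi(g^2). \tag{6.9}$$

Take the least $H$ with $2^H\ge Q$, so that $H=O(\log d)$. For each dyadic interval $\mathcal I\subset\{1,\dots,2^H\}$ put $y_{\mathcal I}=\pi(1_{\zeta\in\mathcal I}\,g\Psi)$. Each vector $\pi(1_{t<\zeta}\,g\Psi)$ is a sum of at most $H+1$ distinct vectors $y_{\mathcal I}$. The left side of (6.9) is therefore at most $(H+1)\lambda\sum_{\mathcal I}|y_{\mathcal I}|^2$.

By Cauchy–Schwarz, $|y_{\mathcal I}|^2\le\|M^+\|\,\pi(1_{\zeta\in\mathcal I}\,g^2)$. Each value of $\zeta$ lies in at most $H+1$ of the intervals, and (6.9) follows.

**Step 5.** Define the symmetric matrices

$$Z_t=1_{t<\tau}\big(\pi(b_t\Phi\Phi^\top)-\bar b_tM\big).$$

By (2.4) and the tower property,

$$M=E[\Phi\Phi^\top]+\int_0^QE[Z_t\mid\mathcal F_t]\,d\bar W_t.$$

The first term has norm at most $m!$, since all the weights are at least one. For a unit vector $v$ and $t<\tau$,

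$$Z_tv=\mathcal L_t\,\pi\big(1_{t<\zeta}\langle\Phi,v\rangle\Psi\big)-\bar b_tMv.$$

Apply (6.5) and (6.9) with $g=\langle\Phi,v\rangle$, and recall that $\int_0^\tau\bar b_t^2dt\le\delta$. Since $\pi(g^2)\le\|M\|\le\|M^+\|$, we obtain

$$\Big\|\int_0^QZ_t^2\,dt\Big\|\le C\delta\log^2d\;\|M^+\|^2.$$

Theorem 2.3 and (6.4) give

$$u\le m!+CD^{1/p}\delta^{1/2}(\log d)\,u^+\le m!+Cd^{-\iota/4}(\log d)(u+C).$$

For large $d$ the multiple of $u$ on the right can be absorbed on the left. Thus

$$u\le C,\qquad u^+\le C. \tag{6.10}$$

**Step 6.** It remains to remove the two stopping rules. On $\{t<\tau\}$ we have $\bar b_t=E[\langle q_t,\pi(1_{t<\zeta}\Phi)\rangle\mid\mathcal F_t]$. Use Jensen's inequality, then (6.8) and (6.9) with $g=1$, and then (6.10). This gives

$$E\int_0^\tau\bar b_t^2\,dt\le\frac{C\delta\Lambda^2\log^2d}{d}.$$

The integral equals $\delta$ on $\{\tau<Q\}$, so $\Pr\{\tau<Q\}=o(1)$.

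On $\{\tau=Q\}$ all the queries are $\mathcal F_\tau$-measurable, and $\pi(f_t^2)=\langle q_t,\mathcal L_t\pi(\Psi)\rangle$. Also $|\pi(\Psi)|^2\le\|M^+\|$. By Cauchy–Schwarz, (6.5) and (6.8),

$$\int_0^Q\pi(f_t^2)\,dt\le C\big(U\Lambda^k\delta\,\|M^+\|\big)^{1/2}\le Cd^{-\iota}V\|M^+\|^{1/2}.$$

The event $\zeta<Q$ requires $\int_0^Qf_t(x)^2dt>V$. Markov's inequality and (6.10) therefore give $\Pr\{\tau=Q,\ \zeta<Q\}\le Cd^{-\iota}$. Hence the two experiments agree with probability $1-o(1)$.

Finally, $h_1(x)=x$ and $\omega_1=\Lambda$, so

$$E\big[1_{\tau=Q}\langle\hat a,\theta\rangle^2\big]\le\frac{\Lambda}{d}\,E\|M\|=o(1).$$

All these bounds are uniform in the algorithm's seed. This proves (b). ∎

## 7 The Choice of Population Size

Under A1 to A3, let $n^*(N)$ be the least $n$ for which some black-box algorithm with $n$ inputs and $nN$ evaluations has $\Pr\{|\langle\hat a,\theta\rangle|\ge1/2\}\ge1/2$.

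**Corollary 7.1** *For $2\le N\le d^{k/2+2/(k+2)}$,*

$$n^*(N)=\big(d^k/N+d^{k/2}\big)\,d^{o(1)},$$

*and the crossover algorithm attains this rate. For $N\le d^{k/2}$ it is within a factor $O(\log^3d)$ of optimal.*

**Proof** Since $|\theta|\to1$ in probability, Theorem 5.1 gives the upper bound. Theorem 6.1(a) gives $n^*(N)\ge cd^k/(N\log d)$. If $n\le d^{k/2-\eta}$, then $nN\le d^{k+2/(k+2)-\eta}$, and Theorem 6.1(b) rules this out for every fixed $\eta>0$. ∎

Every size from $2$ to $d^{k/2}$ thus uses the optimal number of evaluations, up to logarithms. This parallels the finding in [7] that two members are nearly optimal for computation. When data are counted too, $d^{k/2}$ is the natural size: any further polynomial saving in data, however small, multiplies the evaluations by at least $d^{2/(k+2)-o(1)}$.

Some upper limit on $N$ is necessary in Corollary 7.1.

**Lemma 7.2** *If $S$ is an integer with $d^{1/k}\le S\le d$, and $N\ge(k+1)S^k$, then $n^*(N)\le Cd^k/S^{k-1}$.*

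**Proof** Let $n=\lceil Ad^k/S^{k-1}\rceil$ with $A$ a large constant. The restriction of $\phi(\cdot,X)$ to the first $S$ coordinates is determined by $S^k$ evaluations. Average these restrictions over $n$ inputs, and let $a$ minimise the average on the unit sphere of $\mathbb R^S$.

With probability $1-o(1)$, those coordinates of $\theta$ have squared norm at least $S/(2d)$. By a net argument, the averaged noise is also uniformly at most $C\sqrt{S/n}$. Hence $\langle a,\theta\rangle^2\ge cS/d$.

A gradient is determined by $(k+1)d$ evaluations. The average gradient at $a$ over $n$ further inputs is $-k\langle a,\theta\rangle^{k-1}\theta$ plus noise of norm at most $C\sqrt{d/n}$, with probability $1-o(1)$. The ratio of signal to noise is at least $c\sqrt A$, so the normalised gradient succeeds. ∎

The flat part of $n^*(N)$ therefore ends between $N=d^{k/2+2/(k+2)}$ and $N=d^{k^2/(2k-2)}$. For $k=4$ the numbers of inputs are as follows, up to factors $d^{o(1)}$.

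| Population size | CGD, with free gradients | Crossover algorithm | Best black-box algorithm |
|---|---|---|---|
| $2\le N\le d^2$ | at least $d^3$ | $d^4/N$ | $d^4/N$ |
| $d^2\le N\le d^{7/3}$ | at least $d^3$ | $d^2$ | $d^2$ |
| $d^{8/3}\le N\le d^4$ | at least $d^3$ | at most $d^2$ | at most $d^4/N^{3/4}$ |

## 8 Conclusions

In the even-order spiked tensor model, selection among restarted gradient descents makes almost no use of a large population. Selection followed by crossover makes nearly the best possible use of it, for all sizes up to $d^{k/2+2/(k+2)}$. The saving stops at $d^{k/2}$ inputs, so this conjectured limit of efficient computation is also a provable discontinuity in evaluation complexity.

We have not located the exact end of the flat range, and we conjecture that Lemma 7.2 gives it. Theorem 4.2 weakens as the depth grows, so it does not settle the power of long single-parent lineages under natural selection rules. Odd $k$ is not covered.

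The lower bounds also rely on Gaussian tensor noise. They do not apply to the blind equalisation problem of [7], where an input is a single vector. The corresponding comparison for that problem remains open.

## A Matrix Martingale Inequalities

Let $2\le p<\infty$. For a discrete filtration $(\mathcal G_i)$, symmetric matrix martingale differences $D_i$, and arbitrary random symmetric matrices $A_i$, the Burkholder–Gundy and Stein inequalities of [20] state that

$$\Big\|\sum_iD_i\Big\|_p\le C_p\Big\|\Big(\sum_iD_i^2\Big)^{1/2}\Big\|_p,\qquad\Big\|\Big(\sum_iE[A_i\mid\mathcal G_i]^2\Big)^{1/2}\Big\|_p\le C_p\Big\|\Big(\sum_iA_i^2\Big)^{1/2}\Big\|_p.$$

The constants do not depend on the size of the matrices.

To obtain Theorem 2.3, first let $Z_t$ be a step function of $t$, and put $\bar Z_t=E[Z_t\mid\mathcal F_t]$. On a partition $(t_i)$ refining its steps, take

$$D_i=\bar Z_{t_i}(\bar W_{t_{i+1}}-\bar W_{t_i}),\qquad A_i=(t_{i+1}-t_i)^{1/2}Z_{t_i}.$$

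As the mesh tends to zero, $\sum_iD_i$ converges to $\int\bar Z_t\,d\bar W_t$ in $L^p$. Both $\sum_iD_i^2$ and $\sum_iE[A_i\mid\mathcal F_{t_i}]^2$ converge to $\int\bar Z_t^2\,dt$ in $L^{p/2}$. Passing to the limit in the two inequalities and combining them proves the theorem for step functions.

For a fixed matrix size, both sides of the theorem are continuous in the norm of $L^p(\Omega\times[0,Q])$. Step functions are dense in that space, so the general case follows. ∎
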